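\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of Global Convergence\\
for Stochastic Graduated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

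\begin{document}
\maketitle

\begin{abstract}
Graduated optimization minimizes a non-convex function through a sequence of
smoothed copies of it. Hazan, Levy and Shalev-Shwartz showed that on
$\sigma$-nice functions it finds an $\eps$-optimal point, with high probability,
from $\tilde O(1/\sigma^2\eps^2)$ noisy gradients. The hard part of their proof
is an imported bound on the function values of stochastic gradient descent.

In this paper we give a short, self-contained proof. We observe that the error
of gradient descent, multiplied by the elapsed time, is controlled by a walk
with bounded steps and no outward drift. Convexity and Markov's inequality
suffice to bound such a walk. The proof covers the original step sizes,
averaging and epoch lengths, and it also yields the
$\tilde O(d^2/\sigma^2\eps^4)$ bound for value feedback.
\end{abstract}

\section{Introduction}

A common way to avoid poor local minima is to blur the objective, minimize the
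blurred function, and follow the minimizer while the blur is removed
\citep{blake1987}. \citet{hls} turned this heuristic into an algorithm with a
global guarantee. Their method, $\text{GradOpt}$, runs stochastic gradient
descent (SGD) in epochs, and halves both the smoothing radius and the search
radius after each one. On the functions they call $\sigma$-nice, it reaches an
$\eps$-optimal point in $\tilde O(1/\sigma^2\eps^2)$ rounds with high
probability.

Their analysis quotes a fast-rate, high-probability bound on the excess loss of
suffix-averaged SGD \citep{rss}, and converts it into a bound on distance. The
quoted bound holds nearly all of the difficulty. The usual obstacle in proving it
is a circularity: the squared error of SGD is driven by a martingale whose
variance depends on the squared error itself.

We avoid the circularity by a change of variable. If $\x_t$ is the SGD iterate
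and $\z$ is the minimizer, then the steps that drive $(t-1)(\x_t-\z)$ are bounded
by a \emph{constant}, and on average they do not point outward. There is then no
variance to estimate. This leads to the following.
\begin{itemize}
\item We prove the main theorem of \citet{hls} from one elementary lemma and one
invariant, namely that the current search region contains the current minimizer
(Section~\ref{sec:analysis}). No convergence theorem for SGD and no martingale
inequality is quoted.
\item The same argument proves their theorem for value feedback
(Section~\ref{sec:value}).
\item The proof allows epochs that are over $1500$ times shorter than the
original ones. It uses local strong convexity only through a one-point
inequality.
\end{itemize}

One detail of the algorithm needs care. The proof of \citet{hls} takes the first
search region to be the whole decision set, and so do we. Their pseudocode
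(arXiv version), read literally, can give a smaller region. Appendix~\ref{app}
shows that the theorem is false under that reading. The appendix plays no part
in the proof.

\subsection{Related Work}

The algorithm, the function class and the triangle inequality that links
consecutive epochs are due to \citet{hls}. Epochs with shrinking balls were used
earlier for convex problems by \citet{hk}. Later work on graduated optimization
changes the method or the assumptions: \citet{iwakiri} use a single loop,
\citet{li} prove asymptotic convergence, and \citet{sato} replace local strong
convexity by smoothness and growth conditions.

The closest work concerns strongly convex SGD. \citet[Proposition~1]{rss} bound
the distance of all iterates to the minimizer, using Freedman's inequality at
many variance scales and an induction over time. They then outline how to pass to
the loss of the suffix average. \citet{hlpr} give a complete and optimal bound on
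that loss. Their Theorem~4.1 solves nonlinear recursions of the form
$X_{t+1}\le\alpha_tX_t+\beta_t\hat w_t\sqrt{X_t}+\gamma_t$ through moment
generating functions, and treats averages without a union bound. Applied to
squared distances, it gives our Lemma~\ref{lem:key} up to constants. So our
contribution is the proof of that estimate, in which the recursion is just
multiplication by a constant, and the observation that nothing else about SGD is
needed. Other simplified analyses change the step sizes and the averaging
\citep{hlr}, cancel the variance against the strong convexity term
\citep[Lemma~1]{deng}, or use batches and assume smoothness \citep{zhu}.

Our tools are classical. The rescaled recursion is the one behind the
approachability theorem of \citet{blackwell}. The potential $\cosh\|\cdot\|$ was
used for vector-valued martingales by \citet{pinelis}; see also \citet{ks} and
\citet{hayes} for dimension-free bounds of this kind. Bounding a convex function
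by its chord is the device of \citet{hoeffding}.

\section{Setting}

Let $\K\subset\reals^d$ be a compact convex set of diameter $D>0$, and let $f$ be
$L$-Lipschitz. A point $\x\in\K$ is \emph{$\eps$-optimal} if
$f(\x)\le\min_\K f+\eps$. In each round the algorithm queries one point $\x$ and
sees one of the following.
\begin{enumerate}
\item \textbf{Gradient feedback:} $\nabla f(\x)+\xi$. We write $G$ for $L$ plus
the bound on $\|\xi\|$, so that $G=L$ for exact gradients.
\item \textbf{Value feedback:} $f(\x)+\xi$. We write $C$ for the bound on $|f|$
plus the bound on $|\xi|$.
\end{enumerate}
The noise $\xi$ is bounded, has mean zero, and is drawn independently in each
round. As in \citet{hls}, queries may fall outside $\K$, and the bounds on $f$
are assumed on a neighborhood of the queried region. All queries lie within
distance $D/2$ of $\K$.

\section{Preliminaries and Notation}

\paragraph{Notation:} $\B$ and $\Sp$ are the Euclidean unit ball and sphere, and
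$\B_r(\x)$ is the closed ball of radius $r$ around $\x$. We write $\uu\sim A$ for
a uniform sample from $A$, and $\E_t$ for expectation given everything that
precedes the $t$-th oracle call. The Euclidean projection onto a closed convex
set $\W$ is $\Pi_\W$. It does not increase the distance to any point of $\W$.

\paragraph{Strong convexity:} A differentiable $F$ is $\sigma$-strongly convex on
$\W$ if
\[
F(\y)\ge F(\x)+\nabla F(\x)^\top(\y-\x)+\tfrac{\sigma}{2}\|\y-\x\|^2
\qquad\text{for all }\x,\y\in\W .
\]
Let $\z$ minimize such an $F$ over $\W$. Adding the inequalities for the pairs
$(\x,\z)$ and $(\z,\x)$, and using $\nabla F(\z)^\top(\x-\z)\ge0$, gives
\begin{equation}\label{eq:mono}
\nabla F(\x)^\top(\x-\z)\ge\sigma\|\x-\z\|^2\qquad\text{for all }\x\in\W .
\end{equation}

\section{Smoothing and $\sigma$-Nice Functions}

The smoothing of $f$ at scale $\delta$ is
$\fhat_\delta(\x)=\E_{\uu\sim\B}[f(\x+\delta\uu)]$. It satisfies
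\begin{equation}\label{eq:smooth}
|\fhat_\delta(\x)-f(\x)|\le L\delta,
\qquad
\nabla\fhat_\delta(\x)=\E_{\uu\sim\B}[\nabla f(\x+\delta\uu)] .
\end{equation}
The first relation holds because $|f(\x+\delta\uu)-f(\x)|\le L\delta$. The second
follows by dominated convergence, since a Lipschitz function is differentiable
almost everywhere and has bounded difference quotients.

\begin{definition}[\citealp{hls}]
The function $f$ is \emph{$\sigma$-nice} if, for every $\delta>0$ and every
minimizer $\x^*_\delta$ of $\fhat_\delta$ over $\K$:
\begin{enumerate}
\item \textbf{Centering:} some minimizer of $\fhat_{\delta/2}$ over $\K$ lies
within distance $\delta/2$ of $\x^*_\delta$.
\item \textbf{Local strong convexity:} $\fhat_\delta$ is $\sigma$-strongly convex
on $\B_{3\delta}(\x^*_\delta)$.
\end{enumerate}
\end{definition}
We will need the second property only on the part of the ball that lies in $\K$.

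\section{Graduated Optimization with a Gradient Oracle}

The oracle $\text{SGO}_G(\x,\delta)$ draws a fresh $\uu\sim\B$ and returns the
gradient feedback at $\x+\delta\uu$. Its answer has norm at most $G$, and by
\eqref{eq:smooth} its mean is $\nabla\fhat_\delta(\x)$.

Algorithms~\ref{alg:grad} and~\ref{alg:sgd} restate the method of \citet{hls}.
With $\Lambda=\max\{2L,\sqrt{\sigma/8}\}$, their number of epochs and their
smoothing radii are
\[
M=\lceil\log_2(\Lambda D/\eps)\rceil,\qquad \delta_m=2^{-m}D,
\qquad\text{so that}\qquad \frac{\eps}{2\Lambda}<\delta_M\le\frac{\eps}{2L}.
\]
We assume $M\ge1$, since otherwise $LD\le\eps$ and every point is
$\eps$-optimal. For failure probability $p$, their epoch lengths are
\begin{equation}\label{eq:orig}
T_m=A_m\log\Big(\frac{2M}{p}+2\log A_m\Big),\qquad
A_m=\frac{32\cdot12480\,G^2}{\sigma^2\delta_m^2},
\end{equation}
which we round up to even integers.

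\begin{algorithm}[t]
\caption{$\text{GradOpt}_G$}\label{alg:grad}
\begin{algorithmic}
\STATE \textbf{Input}: decision set $\K$, even epoch lengths $T_1,\dots,T_M$
\STATE Let $\K_1=\K$ and take any $\bar\x_1\in\K$, for instance a uniformly
random point
\FOR{$m=1$ to $M$}
\STATE $\bar\x_{m+1}\gets
\text{Suffix-SGD}\big(T_m,\K_m,\bar\x_m,\text{SGO}_G(\cdot,\delta_m)\big)$
\STATE $\K_{m+1}\gets\K\cap\B_{1.5\delta_{m+1}}(\bar\x_{m+1})$
\ENDFOR
\STATE \textbf{Return}: $\bar\x_{M+1}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Suffix-SGD}\label{alg:sgd}
\begin{algorithmic}
\STATE \textbf{Input}: even $T\ge2$, closed convex set $\W$, point $\x_1\in\W$,
oracle
\FOR{$t=1$ to $T$}
\STATE $\x_{t+1}\gets\Pi_\W\big(\x_t-\g_t/(\sigma t)\big)$, where $\g_t$ is the
oracle's answer at $\x_t$
\ENDFOR
\STATE \textbf{Return}: $\bar\x=\frac2T(\x_{T/2+1}+\dots+\x_T)$
\end{algorithmic}
\end{algorithm}

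The next statement contains Theorem~5.1 of \citet{hls}.

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $p\in(0,1)$, and let $f$ be $L$-Lipschitz and $\sigma$-nice. If
\begin{equation}\label{eq:length}
T_m\ge\frac{256\,G^2}{\sigma^2\delta_m^2}\log\frac{2M}{p}
\qquad(m=1,\dots,M),
\end{equation}
then the output of Algorithm~\ref{alg:grad} is $\eps$-optimal with probability
greater than $1-p$. The lengths \eqref{eq:orig} satisfy \eqref{eq:length}, and
they add up to $\tilde O(G^2\Lambda^2/\sigma^2\eps^2)$ rounds.
\end{theorem}

\subsection{Analysis}\label{sec:analysis}

The key lemma says that one run of Suffix-SGD ends close to its target.

\begin{lemma}\label{lem:key}
Let $\z\in\W$, and suppose that in every step of Algorithm~\ref{alg:sgd},
\[
\|\g_t\|\le G\qquad\text{and}\qquad
\E_t[\g_t]^\top(\x_t-\z)\ge\sigma\|\x_t-\z\|^2 .
\]
Then $\Pr(\|\bar\x-\z\|>r)<2\exp\big(-\sigma^2r^2T/(16G^2)\big)$ for every $r>0$.
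\end{lemma}

\begin{proof}
Fix $\lambda>0$ and set
\[
\y_t=\lambda(t-1)(\x_t-\z),\qquad
\w_t=\lambda(\x_t-\z-\g_t/\sigma),\qquad c=2\lambda G/\sigma .
\]
Then $\y_1=\mathbf 0$, and
\[
\|\y_{t+1}\|\le\|\y_t+\w_t\|,\qquad \E_t[\y_t^\top\w_t]\le0,\qquad\|\w_t\|\le c .
\]
The first holds because $\y_t+\w_t=\lambda t\,(\x_t-\g_t/(\sigma t)-\z)$ and the
projection does not increase the distance to $\z$. The second is the hypothesis.
The third holds because the hypothesis and Cauchy--Schwarz give
$\|\x_t-\z\|\le G/\sigma$.

Write $a=\|\y_t\|$ and $\y_t^\top\w_t=ac\,\theta$, with $\theta=0$ if $a=0$. Then
$|\theta|\le1$, $\E_t[\theta]\le0$, and
\[
\|\y_{t+1}\|^2\le a^2+2ac\,\theta+c^2
=\tfrac{1+\theta}{2}(a+c)^2+\tfrac{1-\theta}{2}(a-c)^2 .
\]
The function $\cosh\sqrt s=\sum_{k\ge0}s^k/(2k)!$ is increasing and convex for
$s\ge0$. Hence
\[
\cosh\|\y_{t+1}\|
\le\tfrac{1+\theta}{2}\cosh(a+c)+\tfrac{1-\theta}{2}\cosh(a-c)
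=\cosh a\cosh c+\theta\sinh a\sinh c .
\]
So $\E_t\cosh\|\y_{t+1}\|\le\cosh c\cdot\cosh\|\y_t\|$, and therefore
$\E\cosh\|\y_{t+1}\|\le(\cosh c)^t\le e^{tc^2/2}$. This holds for every
$\lambda>0$. Replacing $\lambda$ by $\lambda/t$, it reads
\[
\E\cosh\big(\lambda\|\x_{t+1}-\z\|\big)\le
\exp\Big(\frac{2\lambda^2G^2}{\sigma^2t}\Big).
\]

The output $\bar\x$ is an average of points $\x_{t+1}$ with $t\ge T/2$, and
$\x\mapsto\cosh(\lambda\|\x-\z\|)$ is convex. By the inequalities of Markov and
Jensen,
\[
\Pr(\|\bar\x-\z\|>r)\le\frac{\E\cosh(\lambda\|\bar\x-\z\|)}{\cosh(\lambda r)}
<2\exp\Big(\frac{4\lambda^2G^2}{\sigma^2T}-\lambda r\Big).
\]
Take $\lambda=\sigma^2rT/(8G^2)$.
\end{proof}

It remains to chain the epochs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By centering, fix in advance minimizers $\x_m^*$ of $\fhat_{\delta_m}$ over $\K$
with $\|\x_m^*-\x_{m+1}^*\|\le\delta_m/2$. We follow the invariant
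$\x_m^*\in\K_m$, which holds for $m=1$.

Condition on the history before epoch $m$, and suppose that $\x_m^*\in\K_m$. The
set $\K_m$ has diameter at most $3\delta_m$, so it lies in
$\B_{3\delta_m}(\x_m^*)$, where $\fhat_{\delta_m}$ is $\sigma$-strongly convex.
By \eqref{eq:mono}, Lemma~\ref{lem:key} applies with $\W=\K_m$, $\z=\x_m^*$ and
$r=\delta_m/4$. By \eqref{eq:length}, except with probability less than $p/M$,
\[
\|\bar\x_{m+1}-\x_{m+1}^*\|\le\delta_m/4+\delta_m/2=1.5\,\delta_{m+1},
\]
that is, $\x_{m+1}^*\in\K_{m+1}$. A union bound over the epochs gives
$\x_{M+1}^*\in\K_{M+1}$ with probability greater than $1-p$. On this event, put
$\delta=\delta_{M+1}\le\eps/(4L)$ and use \eqref{eq:smooth} twice:
\[
f(\bar\x_{M+1})\le f(\x_{M+1}^*)+1.5L\delta
\le\min_\K\fhat_\delta+2.5L\delta
\le\min_\K f+3.5L\delta\le\min_\K f+\eps .
\]

Finally, consider the lengths \eqref{eq:orig}. Some $\x\in\K$ is at distance at
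least $D/2=\delta_1$ from $\x_1^*$, so \eqref{eq:mono} gives
$\sigma\delta_1\le\|\nabla\fhat_{\delta_1}(\x)\|\le G$. Thus $A_m\ge A_1\ge1$,
and \eqref{eq:length} follows. Since $A_{m+1}=4A_m$ and
$\delta_M>\eps/(2\Lambda)$,
\[
\sum_{m=1}^MT_m\le2M+\frac43A_M\log\Big(\frac{2M}{p}+2\log A_M\Big),
\qquad A_M\le\frac{1.6\cdot10^6\,G^2\Lambda^2}{\sigma^2\eps^2}.\qedhere
\]
\end{proof}

\section{Graduated Optimization with a Value Oracle}\label{sec:value}

The oracle $\text{SGO}_V(\x,\delta)$ draws a fresh $\vv\sim\Sp$ and returns
$\frac d\delta(f(\x+\delta\vv)+\xi)\vv$, the estimator of \citet{fkm}. Its norm
is at most $dC/\delta$. Its mean is $\nabla\fhat_\delta(\x)$, by
\eqref{eq:smooth} and the divergence theorem, because a ball of radius $\delta$
has surface-to-volume ratio $d/\delta$.

The algorithm $\text{GradOpt}_V$ is Algorithm~\ref{alg:grad} with this oracle,
and with $G_m=dC/\delta_m$ in place of $G$ in \eqref{eq:orig}. We recover
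Theorem~6.1 of \citet{hls}.

\begin{theorem}
Let $\eps>0$ and $p\in(0,1)$, and let $f$ be $L$-Lipschitz and $\sigma$-nice,
with value feedback bounded by $C$. Then $\text{GradOpt}_V$ uses
$\tilde O(d^2C^2\Lambda^4/\sigma^2\eps^4)$ rounds, and its output is
$\eps$-optimal with probability greater than $1-p$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses only the mean and the norm bound of the
oracle, one epoch at a time. It therefore applies with $G_m$ in place of $G$ in
epoch $m$. Now $A_{m+1}=16A_m$, so the same bound on $\sum_mT_m$ holds, with
$A_M=O(d^2C^2\Lambda^4/\sigma^2\eps^4)$.
\end{proof}

\section{Discussion}

The guarantee for graduated optimization needs only the distance between the SGD
output and the current minimizer, and that distance is governed by a walk with
bounded steps. Two further consequences can be read off the proof.
\begin{itemize}
\item Local strong convexity was used only through \eqref{eq:mono}. It is enough
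that $\nabla\fhat_{\delta_m}(\x)^\top(\x-\x_m^*)\ge\sigma\|\x-\x_m^*\|^2$ on
$\K\cap\B_{3\delta_m}(\x_m^*)$ for $m\le M$. The smoothed functions need not be
convex there.
\item One may allow epoch $m$ to fail with probability $2^{m-M-1}p$ instead of
$p/M$. The logarithm in \eqref{eq:length} then becomes $\log(2^{M-m+2}/p)$. Since
$\sum_j j4^{-j}$ converges, $O(G^2\Lambda^2\log(2/p)/\sigma^2\eps^2)$ rounds
suffice, with no logarithmic factor in $\eps$.
\end{itemize}
We have not addressed whether the exponents of $\eps$ are optimal for
$\sigma$-nice functions.

\appendix
\section{The First Search Region}\label{app}

The pseudocode of \citet{hls} sets $\K_1=\K\cap\B_{1.5\delta_1}(\bar\x_1)$, and
the proof of their Lemma~5.1 asserts that this set equals $\K$. The radius is
only $3D/4$, so the two can differ. The theorem requires the reading $\K_1=\K$.

\begin{proposition}
Suppose that Algorithm~\ref{alg:grad} is run with $\bar\x_1\sim\K$, with
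$\K_1=\K\cap\B_{1.5\delta_1}(\bar\x_1)$, with the lengths \eqref{eq:orig}, and
with $\eps=1/2$. There is a $2$-nice function on a box in $\reals^3$ for which,
for all small enough $p$, the output fails to be $\eps$-optimal with probability
greater than $p$.
\end{proposition}

\begin{proof}
Let $\K=[0,6]\times[0,3]\times[0,\sqrt{19}]$. Then $D=8$, and the search radii
are $6,3,\frac32,\dots$. Let $f(a,b,c)=n^4a^2+n^2b^2+c^2$ with $n$ large, and let
$L$ be its Lipschitz constant on a bounded neighborhood of the queried region.
Smoothing adds a constant to $f$, so $f$ is $2$-nice. Its minimum is $0$, and
$M\ge2$. Let $\z_m$ minimize $f$ over $\K_m$, and consider the event
\[
\|\bar\x_1-(6,3,\sqrt{19})\|\le1/n,\qquad
\|\bar\x_2-\z_1\|\le1/n,\qquad\|\bar\x_3-\z_2\|\le1/n .
\]
All $o(\cdot)$ terms below are for $n\to\infty$, uniformly on this event.

Setting the first coordinate of $\bar\x_1$ to zero gives a point of $\K_1$. So
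$f(\z_1)\le9n^2+19$, and the first coordinate of $\z_1$ is $o(1)$. That
coordinate has moved by $6-o(1)$ inside a ball of radius $6$, so the other two
have moved by $o(1)$. Hence $\bar\x_2=(a,b,c)=(0,3,\sqrt{19})+o(1)$.

For large $n$ we have $0\le a\le b\le3$, so $a^2+(b-a)^2\le9$ and
$(0,a,c)\in\K_2$. Thus $f(\z_2)=o(n^2)$, and the second coordinate of $\z_2$ is
$o(1)$. It has moved by $3-o(1)$ inside a ball of radius $3$, so the third
coordinate of $\bar\x_3$ is still $\sqrt{19}-o(1)$. The remaining radii sum to
less than $3$, and $\sqrt{19}-3>1$. We can therefore fix $n$ so that
$f(\bar\x_{M+1})>1$ on the event.

The condition on $\bar\x_1$ has a probability $q>0$ that does not depend on $p$.
As $p\to0$ we have $T_1,T_2\to\infty$. By Lemma~\ref{lem:key} with $\W=\K_m$ and
$\z=\z_m$, the other two conditions then hold with conditional probability
tending to $1$. For small $p$ the failure probability is at least $q/2>p$.
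\end{proof}

\end{document}
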